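\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\title{Sharp Entropy Bounds for Cartesian Powers of Convex Classes,\\ with Applications to Tensor and Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal of bounded variation on a connected graph can be denoised at rate $n^{-2/3}$. A matrix whose rows and columns are all such signals can be denoised at rate $n^{-1}$, up to logarithms. We determine what becomes of this gain for an arbitrary bounded convex class of signals and a tensor of any order $d$. If the class has uniform entropy $O(\eps^{-p})$, then the tensors with all fibres in the class have $L_2$ entropy $O(\eps^{-e_d(p)})$, up to logarithms, for an explicit exponent that is optimal for every $d$ and $p$. The exponent equals $dp$, as it does for smooth functions, except in the window $|p-1|<1-2/d$ around total variation. We derive this from two general product inequalities. The first shows that entropy in $L_{d/(d-1)}$ is multiplicative at every single scale, up to logarithms, and it fails in every stronger $L_r$ norm. The second is a Dudley bound involving only the entropies of the factors. We obtain sharp worst-case exponents for tensor denoising, guarantees for a distributed convex program, and bounds for graphon estimation.
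\end{abstract}

\section{Introduction}

A common way to denoise a matrix is to take a regularizer that works for vectors and impose it on every row and every column. Two-dimensional total variation (TV) denoising, bivariate isotonic regression and Kronecker trend filtering all arise in this way. So does the power graph fused lasso of Wei, Madrid-Padilla and Sharpnack \cite{wei}, which uses total variation over a graph $G$. They showed that for every connected $G$ this estimator has the guarantee known for the two-dimensional grid. The graph therefore plays no part in the gain from combining rows with columns. This paper asks whether total variation plays a part, or whether the gain follows from the statistical complexity of a single row.

\subsection{Methodological overview: products of convex classes}

{\bf Cartesian products of classes.} Let $(\Omega_j,\mu_j)$, $j=1,\dots,d$, be finite probability spaces, and let $\mu$ be the product measure. Throughout, $K_j$ is a nonempty closed convex subset of $[-1,1]^{\Omega_j}$. A tensor is a real function $P$ on $\Omega_1\times\dots\times\Omega_d$. Its fibre $P_{j,u}\in\mathbb R^{\Omega_j}$ is obtained by fixing the indices other than the $j$th at $u$. We study
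\[
\M=K_1\boxtimes\dots\boxtimes K_d:=\{P:\ P_{j,u}\in K_j\text{ for all }j\text{ and }u\}.
\]
When all factors equal $K$ we write $K^{\boxtimes d}$ and call this a Cartesian power. The sets $\Omega_j$ carry no order, metric or graph. For linear subspaces the same construction gives the tensor product, and dimensions multiply. We look for the corresponding law for convex sets.

{\bf Entropy and shattering.} Let $H_r(K,\eps)$ be the logarithm of the least number of closed $L_r$ balls of radius $\eps$ that cover $K$. For $r=\infty$ we use the maximum over all points. A set $F$ is \emph{$\gamma$-shattered} by $K$ if there is $v\in\mathbb R^F$ such that for each $\zeta\in\{\pm1\}^F$ some $x\in K$ satisfies $\zeta_i(x_i-v_i)\ge\gamma$ for all $i\in F$. The fat-shattering dimension $\fat(K,\gamma)$ is the largest size of such a set. Up to a logarithm and a constant change of scale, it equals the supremum of $H_2(K,\gamma)$ over probability measures \cite{mv}.

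The constants $C,c>0$ may change between occurrences. They depend only on $d$ and on the parameters $B,p,p_j,V$ when these appear. They never depend on $\Omega_j$ or $\mu_j$.

\subsection{Related Work and Contributions}

Entropy exponents add across coordinates for H\"older and Sobolev classes \cite{kt,bs}. For functions that are monotone in each of $d$ variables, Gao and Wellner \cite{gw} found that the exponent in $L_r$ is $d$ up to $r=d/(d-1)$ and is $r(d-1)$ afterwards. These proofs subdivide a cube and approximate locally. Without such geometry, high-arity packing lemmas give dimension-free covering numbers under product measures for finite-valued classes whose fibres have bounded combinatorial dimension \cite{cm}; see also \cite{ct}. We borrow from that literature the device of sampling a grid and counting patterns fibre by fibre. On its own, this device loses a power of $1/\eps$ against the product of the dimensions.

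{\bf Contribution 1.} For arbitrary convex factors and at every scale, we bound the $L_{d/(d-1)}$ entropy of $\M$ by the product of the fat-shattering dimensions, up to logarithms. The product, the norm and the convexity hypothesis are all sharp.

The main step shows that every convex class, once a few coordinates are pinned, shatters no more than a TV ball does. It extends an argument that Ullrich \cite{ullrich}, following Pietsch, used to compare sampling and entropy numbers. In our proof it takes the place of the depth-first search reduction of \cite{dfs,wei}.

Least squares under row and column constraints has been analyzed one regularizer at a time. There are results for total variation on grids \cite{hr,swt} and on graph powers \cite{wei}, for higher-order differences \cite{ktf}, and for monotonicity \cite{cgs}. Each analysis uses the spectrum of a particular difference operator or the structure of a particular order.

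{\bf Contribution 2.} We bound the local Gaussian width of $\M$ by a Dudley integral of the product of the entropies of the factors. When the entropy exponents sum to less than two, this gives entropy and least squares bounds with no logarithmic loss.

That proof uses Pisier's argument for the $K$-convexity inequality, and its key lemma is a localized relative of the Milman--Pisier estimates \cite[Chapters 2 and 9]{pisier}. It also uses the link between entropy and Gaussian small balls \cite{kl}.

The first inequality reaches the statistically relevant norm $L_2$ only for matrices. The second gives additive exponents only for small classes. Together, their proofs settle the remaining cases for Cartesian powers.

{\bf Contribution 3.} For every $d\ge2$ and $p>0$, we show that the largest possible $L_2$ entropy exponent of $K^{\boxtimes d}$, over convex $K$ with uniform entropy exponent $p$, is
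\begin{equation}\label{eq:e}
e_d(p)=\begin{cases}
dp, & p\le 2/d,\\[2pt]
2p(d-1)/(2-p), & 2/d\le p\le1,\\[2pt]
2(d-1), & 1\le p\le 2-2/d,\\[2pt]
dp, & p\ge 2-2/d.
\end{cases}
\end{equation}
The worst-case minimax rate for denoising a cubical tensor with $N$ entries is $N^{-2/(2+e_d(p))}$, up to logarithms.

\section{Method}

In statistical statements each $\mu_j$ is uniform and $N=\prod_j|\Omega_j|$, so $\|\hat P-P_0\|_2^2$ is the mean-square error. We observe a noisy version $A$ of a tensor $P_0\in\M$.

\subsection{Distributed least squares}

The constrained analogue of the power graph fused lasso is
\begin{equation}\label{eq:ls}
\hat P=\arg\min_{P\in\M}\|A-P\|_2^2.
\end{equation}
It can be computed from the projections onto the $K_j$ by Dykstra's algorithm \cite{bd}. Start from $P=A$ and $U_1=\dots=U_d=0$, and cycle through the directions $j$:
\begin{enumerate}
\item Set $Y=P+U_j$.
\item In parallel over $u$, replace $P_{j,u}$ by the projection of $Y_{j,u}$ onto $K_j$.
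\item Set $U_j=Y-P$.
\end{enumerate}
The iterates converge to $\hat P$. The algorithm is standard; our concern is the risk of its limit.

\subsection{Least squares over a net}

For larger classes we minimize $\|A-P\|_2$ over a smallest $L_2$ net of $\M$ at a suitable radius, and call the result $\tilde P$. If the factors are only known to belong to a finite family, we minimize over the union of the nets. This covers graphon models, in which the order of the vertices is hidden. We make no claim that $\tilde P$ can be computed efficiently.

\section{Theory}

We state the two product inequalities first, then the optimal exponent, and then the statistical consequences. All proofs are in the Appendix.

\subsection{Guarantees for general products}

\begin{theorem}[Product rule at a single scale]\label{thm:one}
Let $d\ge2$, $0<\eps\le1$ and $k=\prod_j\fat(K_j,\eps)$. For every product measure,
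\[
H_{d/(d-1)}(\M,C\eps)\le C\,k\,\log^{5d+1}\frac{k+2}{\eps}.
\]
Conversely, suppose that $K_j=-K_j$ for all $j$ and $k\ge1$. Restrict each $K_j$ to a largest $\eps$-shattered set, with the uniform measure. The product of these restrictions has $H_1(\,\cdot\,,\eps/4)\ge k/8$.
\end{theorem}

Nothing is assumed about the factors at scales other than $\eps$. The exponent $d/(d-1)$ is that of the Gagliardo--Nirenberg inequality, although there are no derivatives here.

For the next result we discard points of measure zero. Put $D_j=K_j-K_j$ and $\D=D_1\boxtimes\dots\boxtimes D_d$, so that $\M-\M\subset\D$. Let $\B_\eps$ be the centered $L_2$ ball of radius $\eps$. The Gaussian width is $W(T)=\E\sup_{x\in T}\langle g,x\rangle$, where $g$ is the standard Gaussian vector of the Euclidean space $L_2(\mu)$.

\begin{theorem}[Product entropy integral]\label{thm:two}
For every $\eps>0$,
\[
W(\D\cap\B_\eps)\le C\int_0^\eps\log\frac{e\eps}{\delta}\ \prod_{j=1}^d\sqrt{1+H_2(D_j\cap\B_\eps,\delta)}\ d\delta.
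\]
In particular, suppose that
\begin{equation}\label{eq:fixed}
H_2(K_j,\delta)\le B\delta^{-p_j}\quad\text{under }\mu_j,\text{ for all }\delta>0\text{ and all }j,
\end{equation}
where $p_j>0$. If $\bar p:=\sum_jp_j<2$, then $H_2(\M,\eps)\le C\eps^{-\bar p}$.
\end{theorem}

Condition \eqref{eq:fixed} involves only the given measures. To treat all exponents we use the usual uniform entropy condition.

\begin{assumption}\label{as:ent}
For every $j$, every $\delta>0$ and every probability measure on $\Omega_j$, we have $H_2(K_j,\delta)\le B\delta^{-p}$.
\end{assumption}

\begin{theorem}[The optimal exponent]\label{thm:three}
Let $d\ge2$ and $p>0$. Under Assumption \ref{as:ent}, for every product measure and $0<\eps\le1/2$,
\[
H_2(\M,\eps)\le C\eps^{-e_d(p)}\log^C(1/\eps).
\]
Conversely, there is $B=B(p)$ such that for every sufficiently small $\eps$, some symmetric convex $K$ satisfying Assumption \ref{as:ent} has $H_2(K^{\boxtimes d},\eps)\ge c\,\eps^{-e_d(p)}$ under the uniform measure.
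\end{theorem}

Thus exponents always add for matrices. For $d\ge3$ additivity can fail exactly when $|p-1|<1-2/d$. By Lemma \ref{lem:reduce}, the upper bounds in Theorems \ref{thm:one} and \ref{thm:three} also hold for measurable functions on products of arbitrary probability spaces.

\subsection{Tensor and graphon estimation}

\begin{assumption}\label{as:noise}
The entries of $R=A-P_0$ are independent, centered and subGaussian$(\sigma^2)$, and $\tau:=\sigma/\sqrt N\le1/2$.
\end{assumption}

\begin{corollary}\label{cor:tensor}
Let $P_0\in\M$, and let Assumption \ref{as:noise} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:ent},
\[
\E\|\tilde P-P_0\|_2^2\le C\tau^{4/(2+e_d(p))}\log^C(1/\tau).
\]
For standard Gaussian noise and each large $n$, some $K\subset[-1,1]^n$ satisfies Assumption \ref{as:ent} with $B=B(p)$, and the minimax risk over $K^{\boxtimes d}$ is at least $cN^{-2/(2+e_d(p))}$, where $N=n^d$.
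\item[(b)] Under \eqref{eq:fixed} alone, the estimator \eqref{eq:ls} has risk at most $C\tau^{4/(2+\bar p)}$ if $\bar p<2$, and at most $C\tau\log^2(2N)$ if $\bar p=2$.
\end{enumerate}
\end{corollary}

For $n\times n$ matrices, the single-row bound $n^{-2/(2+p)}$ therefore improves to $n^{-2/(1+p)}$, up to logarithms, for every convex class.

We now take the graphon model of \cite{wei}. Given latent positions $\xi_1,\dots,\xi_n\in[0,1]$, the entries $A_{il}$ are independent Bernoulli variables with means $(P_0)_{il}=f(\xi_i,\xi_l)$. A function $x$ has $p$-variation at most $V$ if $\sum_l|x(u_{l+1})-x(u_l)|^p\le V^p$ for every increasing sequence $(u_l)$.

\begin{corollary}\label{cor:graphon}
Let $n\ge2$ and $0<\eps\le1$. Let $\{K_\theta:\theta\in\Theta\}$ be a finite family of closed convex subsets of $[0,1]^n$ with $\fat(K_\theta,\eps)\le k\le n$. If $P_0\in K_\theta^{\boxtimes2}$ for an unknown $\theta$, then
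\[
\E\|\tilde P-P_0\|_2^2\le C\Big(\eps^2+\frac{k^2\log^{11}(n/\eps)+\log|\Theta|}{n^2}\Big).
\]
In particular, if all cross-sections of $f$ have $p$-variation at most $V$, where $p\ge1$, then the risk is at most $Cn^{-2/(1+p)}\log^{11}n$.
\end{corollary}

Up to logarithms, this is the minimax rate of \cite{glz} for the much smaller class of $(1/p)$-H\"older graphons. The case $p=1$ is the bounded variation assumption of \cite{wei}, without their conditions on a vertex metric. Their estimator runs in polynomial time, and there is evidence that such estimators cannot reach this rate even for Lipschitz graphons \cite{lg}.

\section{Examples}\label{sec:ex}

{\bf Total variation.} Let $\nabla$ be the incidence matrix of a connected graph on $n$ vertices, and let $K=\{x\in[-1,1]^n:\sum_e|(\nabla x)_e|\le1\}$. Depth-first search \cite{dfs} and the entropy bound for monotone functions give Assumption \ref{as:ent} with $p=1$. Corollary \ref{cor:tensor}(b) then gives risk $C\sigma n^{-1}\log^2n$ for matrices. In this particular case the theorem of \cite{wei} is stronger: it saves a logarithm and constrains only the sum of the variations of the fibres.

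{\bf Networks with vertex covariates.} Attach arbitrary covariates $z_1,\dots,z_n\in\mathbb R^s$ to the vertices. Let $K$ be the symmetric convex hull of the indicators of halfspaces, evaluated at these points. These are threshold networks with one hidden layer and bounded output weights. Assumption \ref{as:ent} holds with $p=2(s+1)/(s+2)$ and $B=B(s)$ \cite[Theorems 2.6.4 and 2.6.9]{vw}. The single-row bound $n^{-(s+2)/(2s+3)}$ approaches $n^{-1/2}$ as $s$ grows. Corollary \ref{cor:tensor}(a) gives $n^{-(2s+4)/(3s+4)}$ up to logarithms, which is faster than $n^{-2/3}$ in every fixed dimension.

{\bf The extremal class.} Let $K=\{x\in\mathbb R^m:\sum_i|x_i|\le a\}$ with $a\le1$. Consider tensors that take values $\pm a$ on
\begin{equation}\label{eq:latin}
\{(i_1,\dots,i_d):\ i_1+\dots+i_d\equiv0\pmod m\}
\end{equation}
and vanish elsewhere. Each fibre has one nonzero entry, so these tensors lie in $K^{\boxtimes d}$. The Varshamov--Gilbert bound gives
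\begin{equation}\label{eq:latinH}
H_r\big(K^{\boxtimes d},a(4m)^{-1/r}\big)\ge m^{d-1}/8.
\end{equation}
For $a=1$ we have $\fat(K,\eps)\le1/\eps$, whereas \eqref{eq:latinH} is of order $\eps^{-r(d-1)}$. Hence Theorem \ref{thm:one} fails in $L_r$ for every $r>d/(d-1)$. The same tensors have all fibres in the nonconvex set $\{0,\pm e_1,\dots,\pm e_m\}$, which shatters no two points. Hence it also fails without convexity.

\section{Conclusion}

For convex constraints, the gain from regularizing in several directions can be guaranteed from the entropy of the factors alone, and \eqref{eq:e} is the best such guarantee for Cartesian powers. Total variation lies at the center of the only window in which exponents can fail to add. We have not optimized the logarithms, and for $d\ge3$ we have not found the optimal $L_2$ exponent for all unequal $p_j$. It also remains open when the rate of the net estimator can be attained efficiently if $\bar p>2$.

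\newpage
\section{Appendix for ``Sharp Entropy Bounds for Cartesian Powers of Convex Classes''}

We use the following known results.
\begin{itemize}
\item[(F1)] If $K\subset[-2,2]^\Omega$, $|\Omega|\le n$ and $0<\eta\le1$, then $H_\infty(K,\eta)\le C\fat(K,\eta/4)\log^2(4n/\eta)$ \cite{abch}.
\item[(F2)] (Varshamov--Gilbert.) There are at least $e^{k/8}$ vectors in $\{\pm1\}^k$ that differ pairwise in more than $k/4$ coordinates.
\item[(F3)] (Sudakov.) $H_2(T,\delta)\le CW(T)^2/\delta^2$ \cite[Section 7.4]{ver}.
\item[(F4)] (Talagrand.) Under Assumption \ref{as:noise}, if $0\in T$, then $\E\sup_{X\in T}\langle R,X\rangle^2\le C\tau^2W(T)^2$ \cite[Sections 8.5--8.6]{ver}.
\item[(F5)] Nondecreasing functions with values in $[0,1]$ have $H_2(\,\cdot\,,\delta)\le C/\delta$ under every probability measure \cite[Theorem 2.7.5]{vw}.
\end{itemize}

We also use an elementary fact: if a symmetric convex set $\gamma$-shatters $F$, then its restriction to $F$ contains $[-\gamma,\gamma]^F$. Indeed, half the difference of the witnesses for $\zeta$ and $-\zeta$ satisfies $\zeta_ix_i\ge\gamma$ on $F$. The convex hull of these vectors therefore has a support function at least that of the cube.

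\subsection{Proof of Theorem \ref{thm:one}}

A TV ball of radius $h\eps$ has fat-shattering dimension of order $h\eps/\gamma$ at scale $\gamma$. The first lemma forces this bound on any convex class.

\begin{lemma}[Pinning]\label{lem:pin}
Let $D\subset\mathbb R^\Omega$ be symmetric and convex, with $H_\infty(D,\eps)\le h$ for an integer $h\ge1$. There is $S\subset\Omega$ with $|S|<7h$ such that the sets
\[
D^w_S=\Big\{x\in D:\ \sum_{i\in S}|x_i|\le wh\eps\Big\}
\]
satisfy $\fat(D^w_S,\gamma)\le28wh\eps/\gamma$ for all $w\ge1$ and $\gamma\ge2\eps$.
\end{lemma}

\begin{proof}
A set $F$ shattered by $D$ at a scale $\gamma\ge2\eps$ has $2^{|F|}\le e^h$, so $|F|\le2h$.

Start with $S_0=\emptyset$. At step $t$, look for $\gamma_t\ge2\eps$ and a set $F_t$, disjoint from $S_{t-1}$, that is $\gamma_t$-shattered by $D^1_{S_{t-1}}$ and has $\gamma_t|F_t|\ge27h\eps$. If there is one, put $S_t=S_{t-1}\cup F_t$. Otherwise stop.

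We claim that the size never reaches $7h$. Suppose that it first does so at step $T$, and put $s=|S_T|\in[7h,9h]$. The numbers $\alpha_t=3\eps/\gamma_t\le|F_t|/(9h)$, $t\le T$, sum to at most one. For $\zeta\in\{\pm1\}^{S_T}$ choose $x^t\in D^1_{S_{t-1}}$ that equals $\gamma_t\zeta$ on $F_t$ and depends only on $\zeta|_{F_t}$. Define
\[
x(\zeta)=\sum_t\alpha_tx^t,\qquad z(\zeta)=\sum_t\alpha_tx^t\mathbf 1_{S_{t-1}},\qquad y(\zeta)=x(\zeta)-z(\zeta).
\]
Then $x(\zeta)\in D$ and $\sum_i|z_i(\zeta)|\le h\eps$. On $F_t$ we have $y(\zeta)=\sum_{l\le t}\alpha_lx^l$. Looking at the first block on which two sign vectors differ, we see that the $2^s$ vectors $y(\zeta)$ are at mutual sup-distance at least $6\eps$.

Round $z(\zeta)/\eps$ toward zero. The result is an integer vector supported on $S_T$ whose absolute values sum to at most $h$, and there are at most $2^h\binom{s+h}{h}$ such vectors. Also, $x(\zeta)$ is within $\eps$ of one of at most $e^h$ points. Thus the $y(\zeta)$ are covered by $(2e)^h\binom{s+h}{h}$ balls of radius $2\eps$, each containing at most one of them. It follows that $2^{s/h}\le2e^2(1+s/h)$, which is false for $s/h\ge7$. This proves the claim.

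Let $S$ be the final set. If $D_S^1$ shatters $F$ at a scale $\gamma\ge2\eps$, then $\gamma|F\setminus S|<27h\eps$ and $\gamma|F\cap S|\le h\eps$. This proves the case $w=1$. For general $w$, use $D_S^w\subset wD_S^1$ when $\gamma/w\ge2\eps$. Otherwise $\fat(D,\gamma)\le2h\le4wh\eps/\gamma$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $n\ge\max_j|\Omega_j|$, $0<\eps\le1$ and $\Lambda=\log(4n/\eps)$. Let $h_j\ge H_\infty(D_j,\eps)$ be positive integers, and put $h=\prod_jh_j$. The following hold for every product measure $\mu$.
\begin{enumerate}
\item[(a)] Let $d\ge2$, $2^{d+4}\eps\le\gamma\le1$ and $0<\rho\le\eps/\gamma$. There is a partition of $\M$ such that $\mu(|P-P'|>\gamma)\le C\rho$ whenever $P,P'$ lie in the same part, and the logarithm of the number of parts is at most
\[
Ch\big(\Lambda^{3d-2}+\Lambda^{2d+1}(\eps/\gamma)^d\rho^{1-d}\big).
\]
\item[(b)] For $d\ge1$ we have $H_{d/(d-1)}(\M,C\eps)\le Ch\Lambda^{3d+1}$, where the index is $\infty$ if $d=1$.
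\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$, (b) holds because a translate of $K_1$ lies in $D_1$. Let $d\ge2$ and assume (b) for $d-1$. Steps 1--3 prove (a), and Step 4 proves (b).

Apply Lemma \ref{lem:pin} to each $D_j$, obtaining $S_j$ and sets $D_j^w$. For $x\in D_j$, let $w_j(x)$ be the least $w\in\{1,2,4,\dots\}$ with $x\in D_j^w$. Then
\begin{equation}\label{eq:w}
w_j(x)\le1+\frac{2}{h_j\eps}\sum_{i\in S_j}|x_i|\le\frac{29}{\eps}.
\end{equation}
Put $\gamma_j=2^{1-j}\gamma$, $\eta=2^{-d-1}\gamma$ and $\kappa_j=C\Lambda^2h_j\eps/\gamma$. Since $\eta/4\ge2\eps$, Lemma \ref{lem:pin} and (F1) give, for $C$ large enough,
\begin{equation}\label{eq:nets}
H_\infty(D_j^w,\eta)\le w\kappa_j,\qquad\text{and}\qquad D_j^w\subset[-\eta,\eta]^{\Omega_j}\ \text{ if }w\kappa_j<1.
\end{equation}
The second statement holds because otherwise a pair $\pm x$ would $\eta$-shatter a point. Fix nets that attain the first bound.

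\emph{Step 1: sample each direction.} Let $\nu_j$ be the empirical measure of $m_j=\lceil16\kappa_j/\rho\rceil$ independent draws from $\mu_j$. As $\rho\le\eps/\gamma\le\kappa_j$, we have $m_j\le17\kappa_j/\rho$. We claim that some realization satisfies
\begin{equation}\label{eq:sample}
\mu_j(|x|>\gamma_j)\le2\nu_j(|x|>\gamma_{j+1})+\rho\,w_j(x)\qquad\text{for all }x\in D_j.
\end{equation}
If $w_j(x)\kappa_j<1$, the left side is zero. For dyadic $w$ with $w\kappa_j\ge1$ and $y$ in the net of $D_j^w$, let $F_y=\{|y|>3\gamma_j/4\}$. Because $\eta\le\gamma_j/4$, every $x$ within $\eta$ of $y$ has
\[
\{|x|>\gamma_j\}\subset F_y\subset\{|x|>\gamma_{j+1}\}.
\]
If $\mu_j(F_y)\le w\rho$, there is nothing more to check. Otherwise Chernoff's bound shows that $\nu_j(F_y)<\mu_j(F_y)/2$ has probability at most $e^{-m_jw\rho/8}\le e^{-2w\kappa_j}$. The sum over $y$ and $w$ is at most $\sum_{i\ge0}e^{-2^i}<1$. Fix samples for which \eqref{eq:sample} holds.

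\emph{Step 2: encode the pinned slices.} Let
\[
\lambda_j=\nu_1\otimes\dots\otimes\nu_{j-1}\otimes\mu_{j+1}\otimes\dots\otimes\mu_d.
\]
For $i\in S_j$, the slice of $P\in\M$ with $j$th index $i$ belongs to the product of the other $d-1$ classes. By induction, that product has a $C\eps$-net in $L_1(\lambda_j)$ of logarithmic size $C(h/h_j)\Lambda^{3d-2}$. Partition $\M$ by the nearest net points of all these slices, over all $j$ and $i\in S_j$. The logarithm of the number of parts is at most $Ch\Lambda^{3d-2}$. By \eqref{eq:w}, the difference $X$ of two tensors in one part satisfies
\begin{equation}\label{eq:avg}
\int w_j(X_{j,u})\,d\lambda_j(u)\le C\qquad\text{for every }j.
\end{equation}

\emph{Step 3: encode the sampled fibres.} Fix a representative $P^*$ of a part. For $P$ in that part, consider the fibres of $P-P^*$ in direction $d$ at the $m=m_1\cdots m_{d-1}$ sampled positions $u$, counted with multiplicity. By \eqref{eq:avg}, their weights $w_u$ sum to at most $Cm$. Call $u$ heavy if $w_u\kappa_d\ge1$. There are at most $a:=Cm\kappa_d$ heavy positions.

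Record the heavy positions, their weights, and a nearest net point for each heavy fibre. By \eqref{eq:w} and \eqref{eq:nets}, the number of records is at most
\[
(1+29n^{d-1}/\eps)^a\,e^{a}\le e^{C\Lambda a},\qquad\text{where}\qquad a\le Ch\Lambda^{2d}(\eps/\gamma)^d\rho^{1-d}.
\]
Refine the partition by these records. If $X$ is a difference within a refined part, then $|X|\le2\eta=\gamma_{d+1}$ on all sampled fibres, whether heavy or not. Apply \eqref{eq:sample} successively in directions $1,\dots,d$, integrating against $\lambda_j$ and using \eqref{eq:avg}. This gives
\[
\mu(|X|>\gamma)\le2^d(\nu_1\otimes\dots\otimes\nu_d)(|X|>\gamma_{d+1})+C\rho=C\rho,
\]
which proves (a).

\emph{Step 4: combine the amplitudes.} If $|X|\le2$ and $\Gamma$ is the set of integer powers of two in $[\gamma_*,1]$, then
\begin{equation}\label{eq:layers}
\|X\|_r^r\le(2\gamma_*)^r+\sum_{\gamma\in\Gamma}(2\gamma)^r\mu(|X|>\gamma).
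\end{equation}
Take $r=d/(d-1)$ and $\gamma_*=2^{d+4}\eps$, so that $|\Gamma|\le C\Lambda$. For each $\gamma\in\Gamma$, apply (a) with $\rho=\Lambda^{-1}(\eps/\gamma)^r$. Then $(\eps/\gamma)^d\rho^{1-d}=\Lambda^{d-1}$. The common refinement of these partitions has logarithmic size at most $Ch\Lambda^{3d+1}$. By \eqref{eq:layers}, its parts have $L_r$ diameter at most $C\eps$.
\end{proof}

We remove the dependence on $n$ by Dudley's extraction argument \cite{dudley}.

\begin{lemma}\label{lem:reduce}
Let $1\le r\le2$, $0<\eps\le1$ and $\kappa,b,C_0\ge1$. Suppose that, for every $n$, the bound $H_r(\,\cdot\,,C_0\eps)\le\kappa\log^b(4n/\eps)$ holds for all products of restrictions of the $K_j$ to at most $n$ points each, under all product measures. Then
\[
H_r(\M,4C_0\eps)\le C_{b,d}\,\kappa\log^b(2\kappa/\eps).
\]
\end{lemma}

\begin{proof}
Take $J$ tensors in $\M$ at mutual distance greater than $4C_0\eps$. Replace $\mu_1,\dots,\mu_d$, one at a time, by the empirical measures of $n=\lceil C\eps^{-4}\log(2J)\rceil$ draws. At each replacement, the new $r$th power of a distance is an average of $n$ independent variables in $[0,4]$ whose mean is the old one. By Hoeffding's inequality and a union bound, some sample changes all these powers by at most $\eps^2/d$. Since $\eps^2\le\eps^r$, the final distances exceed $2C_0\eps$. Hence
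\[
\log J\le\kappa\log^b\big(C\eps^{-5}\log(2J)\big),
\]
which implies $\log J\le C_{b,d}\,\kappa\log^b(2\kappa/\eps)$. A maximal separated set is a net.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
If $k=0$, some $K_j$ has sup-diameter at most $2\eps$, and so does $\M$. The case $\eps>1/8$ is also trivial. Otherwise (F1) gives
\[
H_\infty(D_j,8\eps)\le2H_\infty(K_j,4\eps)\le C\fat(K_j,\eps)\log^2(4n/\eps).
\]
Lemma \ref{lem:main}(b) at scale $8\eps$ now gives the bound $Ck\log^{5d+1}(4n/\eps)$. Restriction preserves convexity and does not increase $\fat$, so Lemma \ref{lem:reduce} completes the upper bound.

For the converse, each restricted factor contains the cube with vertices $\pm\eps$. The product therefore contains $\{\pm\eps\}^k$, and (F2) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

Nets do not combine well under products, but linear maps do. We therefore replace the usual chain of nets by a chain of linear maps.

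Let $E$ be a Euclidean space with standard Gaussian vector $g$. Let $L\ne\{0\}$ be a closed symmetric convex subset of $\B_\eps$, with gauge $\|\cdot\|_L$. For a linear map $U$ on $E$ and an integer $t\ge0$, put
\[
\ell(U)=\Big(\E\sup_{x\in L}\langle Ug,x\rangle^2\Big)^{1/2},\qquad\delta_t=2^{-t}\eps,\qquad h_t=1+H_2(L,\delta_t).
\]

\begin{lemma}[Linear chaining]\label{lem:chain}
There are self-adjoint maps $0\preceq Q_t\preceq I$, equal to $I$ for all large $t$, such that for every $t\ge0$,
\[
\tr Q_t\le16h_t,\qquad\ell(Q_{t+1}-Q_t)\le b_t:=40(t+1)\delta_t\sqrt{h_{t+1}}.
\]
\end{lemma}

\begin{proof}
Work in orthonormal coordinates. Let $\mathcal C$ be the convex set of matrices $M=\E[x(g)g^\top]$, where $x:E\to E$ ranges over measurable maps with $\E\|x(g)\|_L^2\le1$. By duality,
\[
\ell(U)=\sup_{M\in\mathcal C}\langle U,M\rangle_{\HS}.
\]

\emph{Step 1: $Mg$ is close to a multiple of $L$.} Fix $M\in\mathcal C$ and $t$, and let $m=t+1$. Expand the corresponding $x$ into Hermite components, $x=\sum_{l\ge0}x_l$, so that $x_1=Mg$. For $|\alpha|\le1$ and an independent copy $g'$ of $g$,
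\[
T_\alpha x:=\sum_l\alpha^lx_l=\E_{g'}\,x\big(\alpha g+\sqrt{1-\alpha^2}\,g'\big).
\]
Jensen's inequality gives $\E\|T_\alpha x\|_L^2\le1$.

By Bernstein's inequality, a polynomial $\phi$ of degree at most $m$ has $|\phi'(0)|\le2m\max_{[-1/2,1/2]}|\phi|$. By Hahn--Banach, there is a signed measure $\pi$ on $[-1/2,1/2]$, of total variation at most $2m$, with $\int\phi\,d\pi=\phi'(0)$ for all such $\phi$. Put $y=\int T_\alpha x\,d\pi(\alpha)$ and $z=Mg-y$. Then $z=\sum_{l>m}c_lx_l$ with $|c_l|\le m2^{-m}$. Since $\E\|x\|_2^2\le\eps^2$, we obtain
\[
\E\|y\|_L^2\le(2m)^2,\qquad\E\|z\|_2^2\le(m\delta_t/2)^2.
\]
With probability at least $1/2$, both $y\in4mL$ and $\|z\|_2\le m\delta_t$.

\emph{Step 2: $M$ is close to low rank.} Put $r=5m\delta_t$. By Step 1, with probability at least $1/2$, $Mg$ lies in a union of $e^{h_t-1}$ balls of radius $r$. One of them, with center $v$, has probability at least $e^{-h_t}$. If $s_i$ are the singular values of $M$, a Gaussian integral gives
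\[
e^{-2h_t}\le\E\exp\big(-h_t\|Mg-v\|_2^2/r^2\big)\le\prod_i(1+2h_ts_i^2/r^2)^{-1/2}.
\]
As $\log(1+2u)\ge\min(u,1)$ for $u\ge0$, we get $\sum_i\min(h_ts_i^2/r^2,1)\le4h_t$. Let $Z_t(M)$ be the span of the left singular vectors with $s_i^2>r^2/h_t$, and write $\Pi$ for orthogonal projections. Then
\begin{equation}\label{eq:rank}
\dim Z_t(M)\le4h_t,\qquad\|(I-\Pi_{Z_t(M)})M\|_{\HS}\le2r=10(t+1)\delta_t.
\end{equation}

\emph{Step 3: remove the dependence on $M$.} Let $k_t\in[4h_t,8h_t)$ be a power of two. Since $L\ne\{0\}$, there is a first $T$ with $k_T\ge\dim E$. Set $Q_t=I$ for $t\ge T$. We may assume $T\ge1$. Let $\mathcal Q$ be the compact convex set of sequences $(Q_0,\dots,Q_T)$ with $0\preceq Q_t\preceq I$, $\tr Q_t\le2k_t$ and $Q_T=I$. We have
\[
\max_{t<T}\frac{\ell(Q_{t+1}-Q_t)}{b_t}=\sup\sum_{t<T}\big\langle Q_{t+1}-Q_t,\ \theta_tM_t/b_t\big\rangle_{\HS},
\]
where the supremum is over probability vectors $\theta$ and $M_t\in\mathcal C$. The sequences $(\theta_tM_t/b_t)_{t<T}$ form a convex set. By the minimax theorem, it suffices to find, for given $M_0,\dots,M_{T-1}$, an element of $\mathcal Q$ with $\langle Q_{t+1}-Q_t,M_t\rangle_{\HS}\le b_t$ for all $t<T$.

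Call $s<T$ a jump if $k_{s+1}>k_s$. For $t<T$, let $Q_t$ project onto the sum of the spaces $Z_s(M_s)$ over jumps $s$ with $k_s\le k_t$. The numbers $k_s$ at jumps are distinct powers of two, so $\tr Q_t\le2k_t$. The projections are nested, and $Q_{t+1}=Q_t$ unless $t$ is a jump. At a jump, the range of $Q_t$ contains $Z_t(M_t)$, so \eqref{eq:rank} gives
\[
\langle Q_{t+1}-Q_t,M_t\rangle_{\HS}\le\sqrt{2k_{t+1}}\,\|(I-Q_t)M_t\|_{\HS}\le b_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $L_j=D_j\cap\B_\eps$. If some $L_j$ is $\{0\}$, there is nothing to prove. A fibre $x$ of $P\in\D\cap\B_\eps$ has $\|x\|_{L_j}\le\max(1,\|x\|_2/\eps)$. Writing $\mu_{-j}$ for the product of the other measures, we get
\begin{equation}\label{eq:gauge}
\int\|P_{j,u}\|_{L_j}^2\,d\mu_{-j}(u)\le2.
\end{equation}

Let $U$ act on $L_2(\mu_j)$ and let $Y$ act on $L_2(\mu_{-j})$. The fibre at $u$ of $(U\otimes Y)g$ is distributed as $s(u)Ug_j$. Here $g_j$ is standard Gaussian in $L_2(\mu_j)$, and $s(u)^2=\sum_l(Ye_l)(u)^2$ for an orthonormal basis $(e_l)$. Note that $\int s^2\,d\mu_{-j}=\|Y\|_{\HS}^2$. Cauchy--Schwarz and \eqref{eq:gauge} therefore give
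\begin{equation}\label{eq:block}
\E\sup_{P\in\D\cap\B_\eps}\langle(U\otimes Y)g,P\rangle\le\sqrt2\,\|Y\|_{\HS}\,\ell_j(U),
\end{equation}
where $\ell_j$ is defined by $L_j$.

Apply Lemma \ref{lem:chain} to each $L_j$, obtaining $Q_{j,t}$ and $h_{j,t}$, and let $\mathbf Q_t=\bigotimes_jQ_{j,t}$. We have $\|Q_{j,t}\|_{\HS}\le4\sqrt{h_{j,t}}$ and $h_{j,0}=1$, so $W(\mathbf Q_0\B_\eps)\le4^d\eps$. Also,
\[
\mathbf Q_{s+1}-\mathbf Q_s=\sum_{j=1}^d\Big(\bigotimes_{i<j}Q_{i,s+1}\Big)\otimes(Q_{j,s+1}-Q_{j,s})\otimes\Big(\bigotimes_{i>j}Q_{i,s}\Big).
\]
Apply \eqref{eq:block} to each term and sum over $s<t$. This yields
\begin{equation}\label{eq:partial}
W\big(\mathbf Q_t(\D\cap\B_\eps)\big)\le C\sum_{s=0}^t(s+1)\delta_s\prod_j\sqrt{h_{j,s}}.
\end{equation}
For large $t$ we have $\mathbf Q_t=I$. The $s$th summand is at most a constant times the integral in the theorem over $[\delta_{s+1},\delta_s]$. This proves the first statement.

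Now assume \eqref{eq:fixed} with $\bar p<2$. Since $H_2(D_j,\delta)\le2H_2(K_j,\delta/2)$, we obtain
\begin{equation}\label{eq:local}
W(\D\cap\B_\eps)\le C\eps^{1-\bar p/2},\qquad0<\eps\le2.
\end{equation}
A subset of $\M$ of diameter at most $\eps$ lies in a translate of $\D\cap\B_\eps$. By (F3), it splits into $\exp(C\eps^{-\bar p})$ subsets of diameter at most $\eps/2$. Start at $\eps=2$, iterate, and sum the geometric series.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

\begin{proof}
\emph{Upper bound for $p<2/d$.} This is contained in Theorem \ref{thm:two}.

\emph{Upper bound for $2/d\le p<1$.} Use the maps from the preceding proof with radius $2$. Then $L_j=D_j$, $\D\subset\B_2$, $\delta_t=2^{1-t}$ and $h_{j,t}\le C\delta_t^{-p}$. For $x\in D_j$,
\[
\|(I-Q_{j,t})x\|_2\le\ell_j(I-Q_{j,t})\le C\sum_{s\ge t}(s+1)\delta_s^{1-p/2}\le C(t+1)\delta_t^{1-p/2}.
\]
The $Q_{j,t}$ are contractions. Applying this bound to the fibres in each direction in turn gives
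\[
\|P-\mathbf Q_tP\|_2\le C(t+1)\delta_t^{1-p/2}\qquad\text{for all }P\in\D.
\]
Let $t$ be the first index at which the right side is at most $\eps/2$. Then $t\le C\log(1/\eps)$ and $\delta_t\ge c(\eps/\log(1/\eps))^{2/(2-p)}$. Since $dp\ge2$, \eqref{eq:partial} and (F3) give
\[
H_2(\M,\eps)\le H_2(\mathbf Q_t\D,\eps/2)\le C(t+1)^4\,\delta_t^{2-dp}\,\eps^{-2}.
\]
The resulting exponent of $1/\eps$ is $2+2(dp-2)/(2-p)=2p(d-1)/(2-p)$.

\emph{Upper bound for $p\ge1$.} Apply Assumption \ref{as:ent} and (F2) to the uniform measure on a shattered set. This gives $\fat(K_j,\gamma)\le C\gamma^{-p}$. Let $n\ge\max_j|\Omega_j|$ and $\Lambda=\log(4n/\eps)$. For each integer power of two $\gamma\in[\eps,1]$, apply Lemma \ref{lem:main}(a) with $2^{-d-4}\gamma$ in place of its $\eps$, and with
\[
\rho=2^{-d-4}\Lambda^{-1}(\eps/\gamma)^2.
\]
By (F1) we may take $h_j\le C\gamma^{-p}\Lambda^2$. The partition has logarithmic size at most
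\[
C\Lambda^{5d}\gamma^{-dp}(\gamma/\eps)^{2(d-1)}\le C\Lambda^{5d}\eps^{-\max\{dp,\,2(d-1)\}}.
\]
By \eqref{eq:layers} with $r=2$, the common refinement of these $O(\Lambda)$ partitions has parts of diameter at most $C\eps$. The argument applies equally to restrictions of the $K_j$, so Lemma \ref{lem:reduce} removes the dependence on $n$. Rescaling $\eps$ completes the upper bound.

\emph{Lower bounds.} Let $m$ be a positive integer and put $\delta_*=m^{-1/p}$. First take $K=[-\delta_*,\delta_*]^m$. Under any measure, its entropy is zero for $\delta\ge\delta_*$, and is at most $m\log(3\delta_*/\delta)\le C\delta^{-p}$ otherwise. By (F2), $H_2(K^{\boxtimes d},\delta_*/2)\ge m^d/8$. This gives the exponent $dp$.

Next let $p\le1$, and let $K$ be the $\ell_1$ ball of Section \ref{sec:ex} with $a=m^{1-1/p}$. Each of its elements is a difference of two nondecreasing vectors in $[0,a]^m$. By (F5), $H_2(K,\delta)\le Ca/\delta$ under any measure, and this is at most $C\delta^{-p}$ for $\delta\ge\delta_*$. For $\delta<\delta_*$, refine a $\delta_*$-net by the volume bound in dimension at most $m$. This gives
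\[
H_2(K,\delta)\le Cm+m\log(3\delta_*/\delta)\le C\delta^{-p}.
\]
Thus Assumption \ref{as:ent} holds, and \eqref{eq:latinH} gives $H_2(K^{\boxtimes d},\tfrac12m^{1/2-1/p})\ge m^{d-1}/8$. The exponent is $2p(d-1)/(2-p)$.

The example for $p=1$ also satisfies Assumption \ref{as:ent} for every $p>1$, and gives the exponent $2(d-1)$. In each case, take the largest $m$ for which the stated radius is at least $\eps$.
\end{proof}

\subsection{Proofs of the corollaries}

We first recall the bound for least squares over a finite set $\mathcal N$. Let $P^*\in\mathcal N$ be nearest to $P_0$, and let $Z$ be the maximum of $|\langle R,P-P^*\rangle|/\|P-P^*\|_2$ over the other $P\in\mathcal N$, or zero if there are none. Then $\E Z^2\le C\tau^2\log|\mathcal N|$, and
\[
\|\tilde P-P_0\|_2^2\le\|P^*-P_0\|_2^2+4Z\|\tilde P-P_0\|_2.
\]
Consequently,
\begin{equation}\label{eq:net}
\E\|\tilde P-P_0\|_2^2\le C\big(\|P^*-P_0\|_2^2+\tau^2\log|\mathcal N|\big).
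\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:tensor}]
The upper bound in (a) follows from \eqref{eq:net} and Theorem \ref{thm:three} with $\eps=\frac12\tau^{2/(2+e_d(p))}$.

For the lower bound, take one of the classes on $m\le n$ points constructed above, and repeat each coordinate $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times to obtain a subset of $\mathbb R^n$. This preserves Assumption \ref{as:ent}. The Cartesian power contains a family with $k$ disjoint blocks of $\asymp N/m^d$ entries each, on which the values $\pm a$ can be chosen freely. For the cube, $(k,a)=(m^d,m^{-1/p})$. For the $\ell_1$ ball, $(k,a)=(m^{d-1},m^{1-1/p})$ by \eqref{eq:latin}.

Choose $m=\lfloor N^{1/(d+2/p)}\rfloor$ in the first case, and $m=\lfloor N^{1/(d-2+2/p)}\rfloor$ in the second, where $p\le1$. Then $m\le n$ and $a^2N/m^d\asymp1$. Under independent uniform signs, each block contributes at least $c/N$ to the Bayes risk. The total $ck/N$ has order $N^{-2/(2+dp)}$ in the first case and $N^{-(2-p)/(2+p(d-2))}$ in the second. For $1<p\le2-2/d$, use the second example with $p=1$. These bounds match \eqref{eq:e} in every range.

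For (b), put $X=\hat P-P_0\in\D$. The projection property gives $\|X\|_2^2\le\langle R,X\rangle$. Let $Z_\eps=\sup_{Y\in\D\cap\B_\eps}\langle R,Y\rangle$. Since $\D$ is convex and contains zero, $\|X\|_2\le\max(\eps,Z_\eps/\eps)$. If $\bar p<2$, then (F4) and \eqref{eq:local} give
\[
\E\|X\|_2^2\le\eps^2+C\tau^2\eps^{-\bar p},
\]
and we take $\eps=\tau^{2/(2+\bar p)}$.

If $\bar p=2$, apply Theorem \ref{thm:two} with $\eps=2$. Use \eqref{eq:fixed} for $\delta\ge1/N$, and use $H_2(D_j,\delta)\le|\Omega_j|\log(6/\delta)$ for $\delta<1/N$. This gives $W(\D)\le C\log^2(2N)$. By (F4), $\E\|X\|_2^2\le C\tau W(\D)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graphon}]
Condition on the latent positions. The noise is subGaussian with $\tau\le1/n$. Apply Theorem \ref{thm:one} with $d=2$ to each $\theta$, and then apply \eqref{eq:net} to the union of the nets. This proves the first statement.

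For the second, let $\Theta$ be the set of the $n!$ orderings of the vertices. Let $K_\theta$ be the closed convex set of vectors in $[0,1]^n$ with $p$-variation at most $V$ in the order $\theta$. If $\theta$ sorts the latent positions, then $P_0\in K_\theta^{\boxtimes2}$.

Suppose that $K_\theta$ $\eps$-shatters $k$ points. The difference of the witnesses for the two alternating sign patterns has $p$-variation at most $2V$, and it has $k-1$ consecutive increments of size at least $4\eps$. Hence $k\le1+(V/(2\eps))^p$. Take $\eps=n^{-1/(1+p)}$, and note that $\log|\Theta|/n^2\le n^{-1}\log n\le n^{-2/(1+p)}\log n$.
\end{proof}

\end{document}
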